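# The Description Length of Incentives in Principal-Agent Bandit Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal who cannot see an agent's options has to post an incentive that prices every conceivable action. We ask how long such an incentive must be in the linear contextual principal-agent bandit game with dimension $d$ and horizon $T$. A principal who knows her reward function needs one rate per coordinate. One who must learn it at the optimal speed needs about $d^2$ parameters. With incentives of $b\gtrsim d\log T$ bits, written in the best possible language, the minimax regret against adaptive action sets is

$$\min\big\{T,\ d\sqrt T+d^2\sqrt{T/b}\big\}$$

up to logarithmic factors. We also prove lower bounds for two classes of unbounded length: real combinations of fixed instruments, and separable incentives. In contrast, $O(d\log T)$ bits give nearly optimal regret when the agent is obedient or when lotteries can be contracted upon.

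## 1 Introduction

A regulator who wants firms to adopt cleaner processes seldom knows which processes a given firm could run. She publishes a rule that turns measurable attributes into a payment, and each firm chooses for itself. If she knows the social value of the $d$ attributes, one rate per attribute suffices (Pigou, 1920), in line with the principle of one instrument per target (Tinbergen, 1952). If she has to learn these values, the same rule must also bring out informative options whose existence she cannot check.

Scheid et al. (2024) introduced a linear contextual game for learning through incentives, and obtained regret $O(d\sqrt T\log T)$. Their principal inspects the agent's action set and subsidizes one or two of its points. We keep their game, hide the action set, and ask: *how complicated must the incentives be for the principal to learn at this rate?*

We obtain the following results.

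- **A tight trade-off.** The minimax regret with $b$-bit incentives is the rate displayed in the abstract, up to a factor $O(\log^{3/2}T)$ (Corollary 1). Quadratic incentives of low rank attain it, and no other language does substantially better. This holds for welfare with no access to the action set. It holds for the principal's own utility if she can solve two linear problems over that set per round.
- **Classes of unbounded length.** Nearly optimal regret needs $\tilde\Theta(d^2)$ fixed instruments, even with arbitrary real rates. Incentives that treat two halves of the attributes separately suffer regret $\tilde\Omega(\min\{T,d^{3/2}\sqrt T\})$, however elaborate each half is (Theorem 3).
- **Incentives versus instructions.** An obedient agent needs only $O(d\log T)$ bits per round to achieve $\tilde O(d\sqrt T)$ regret (Proposition 1). The quadratic requirement therefore comes from steering a self-interested agent by paying for his action.

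## 2 Related Work

Principal-agent bandit games were studied by Dogan et al. (2023) and Scheid et al. (2024). Later work treats reinforcement learning (Wu et al., 2024), learning agents (Liu & Ratliff, 2025), adversarial arrivals (Liu et al., 2025) and contextual search (Feng et al., 2025). We know of no earlier trade-off between regret and the length of an incentive.

Privately known action sets appear in Armstrong & Vickers (2010) and Carroll (2015). Carroll, like Dütting et al. (2019), gives conditions under which linear contracts are optimal in the worst case. These models are static, and our results show that the need to explore favors much richer contracts. Fadel & Segal (2009) compare the communication needed with selfish and with obedient agents.

In linear bandits, optimism (Abbasi-Yadkori et al., 2011) ranks actions by a score with order $d^2$ parameters and has regret $\tilde O(d\sqrt T)$. Thompson sampling uses $d$ parameters and has regret $\tilde O(d^{3/2}\sqrt T)$ (Agrawal & Goyal, 2013; Abeille & Lazaric, 2017). These rates are the two ends of our trade-off. For the classical linear bandit, Gopalan (2027) obtains $O(d\sqrt T)$ with one linear maximization per round. Our action sets are instead adaptive, in the sense used by Jin (2026).

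Several of our tools have earlier sources. Randomized substitutes for the elliptical bonus appear in Ash et al. (2022) and Kitamura et al. (2026). The gap between $d$ and $d^2$ bits is familiar from sketches of quadratic forms (Andoni et al., 2016), although our incentives need not approximate any quadratic form. Hiding a point outside a small ball is a classical device in oracle lower bounds (Brieden et al., 1998). Proposition 1 turns the log-determinant barrier of Foster et al. (2020) into a contract.

## 3 Principal-Agent Learning with Posted Incentives

**Setup.** Let $d\ge2$ and $T\ge d^2$, and let $\mathsf B$ be the closed unit ball of $\mathbb R^d$. An *incentive* is an upper semi-continuous function $\kappa:\mathsf B\to\mathbb R_+$. Before the game, the principal fixes a *language* $\mathcal L$, which is any set of incentives. It has *length $b$* if $|\mathcal L|\le2^b$.

The reward vectors of the principal and the agent are $\theta^\star$ and $s^\star$. The principal knows neither. Round $t$ runs as follows.

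1. The environment gives the agent an action set $\mathcal A_t$. This set may be random, and may depend on $\theta^\star$, $s^\star$ and the previous rounds.
2. The principal makes at most $Q$ *probes*. In a probe she submits $w\in\mathbb R^d$ and receives a maximizer of $\langle w,\cdot\rangle$ over the current set $\mathcal A_t$. She then posts $\kappa_t\in\mathcal L$. She may randomize.
3. The agent picks $A_t\in\arg\max_{a\in\mathcal A_t}\{\langle s^\star,a\rangle+\kappa_t(a)\}$.
4. The principal observes $A_t$ and $X_t=\langle\theta^\star,A_t\rangle+\eta_t$, and pays $\kappa_t(A_t)$.

As in Scheid et al. (2024), guarantees must hold however ties are broken. The case $Q=0$ is that of a fully private action set.

**Assumption 1.** We have $\theta^\star,s^\star\in\mathsf B$, and each $\mathcal A_t\subseteq\mathsf B$ is nonempty and compact. Given everything that precedes it, $\eta_t$ has mean zero and variance at most one.

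Write $h_t(w)=\max_{a\in\mathcal A_t}\langle w,a\rangle$. A regulator, for whom transfers cancel, minimizes the *welfare regret*

$$\mathfrak W(T)=\mathbb E\sum_{t=1}^T\big[h_t(\theta^\star+s^\star)-\langle\theta^\star+s^\star,A_t\rangle\big].$$

A self-interested principal minimizes the regret of Scheid et al. (2024, Section 4),

$$\mathfrak R(T)=\mathbb E\sum_{t=1}^T\big[\mu_t^\star-\langle\theta^\star,A_t\rangle+\kappa_t(A_t)\big],\qquad \mu_t^\star=h_t(\theta^\star+s^\star)-h_t(s^\star).$$

The agent always earns at least $h_t(s^\star)$, so $\mathfrak R(T)\ge\mathfrak W(T)$.

**Incentives of an informed principal.** Without learning, length of order $d\log T$ is necessary and sufficient for bounded welfare regret.

**Lemma 1.** *Suppose the principal is told $\theta^\star$ after fixing $\mathcal L$. Some language of length $O(d\log T)$ guarantees $\mathfrak W(T)\le2$. For any language of length $b$, some instance forces $\mathfrak W(T)\ge\frac T2\,4^{-b/(d-1)}$.*

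**Quadratic incentives.** For $1\le k\le d$, let $\mathcal L_k$ consist of the functions

$$a\mapsto\big(\langle w,a\rangle+\|Ma\|^2-p\big)_+,\qquad w\in\mathbb R^d,\ M\in\mathbb R^{k\times d},\ p\in\mathbb R,$$

whose $kd+d+1$ coefficients lie in $T^{-3}\mathbb Z\cap[-3T,3T]$. This grid has at most $T^6$ points, so $\mathcal L_k$ has length $15kd\log_2T$. To *round* a vector or matrix is to round its entries toward zero on the grid.

Define

$$V_t=I+\sum_{i<t}A_iA_i^\top,\qquad\bar\theta_t=V_t^{-1}\sum_{i<t}A_iX_i,$$

$$L=1+d\log(1+T/d),\qquad\Gamma=\sqrt{dT/k}.$$

Let $\hat\theta_t$ be the rounding of $\bar\theta_t$ if $\|\bar\theta_t\|\le2T$, and zero otherwise. The principal pays her estimated reward, plus a bonus for novelty in $k$ random directions.

> **Algorithm 1: Sketched Posted Incentives (SPI)**
>
> For $t=1,\dots,T$:
> 1. Draw $k$ distinct rows of $\sqrt\Gamma\,V_t^{-1/2}$ uniformly at random, and round them to form $M_t$.
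> 2. Set $\beta_t(a)=\|M_ta\|^2$ and $U_t(a)=\langle\hat\theta_t,a\rangle+\beta_t(a)$.
> 3. Post $\kappa_t=U_t+\lceil\|\hat\theta_t\|\rceil$, and observe $A_t$ and $X_t$.

**Theorem 1.** *SPI makes no probes, posts incentives from $\mathcal L_k$, and satisfies*

$$\mathfrak W(T)\le3L\sqrt{dT/k}+\sqrt{7LT}+2=O\big(d^{3/2}\sqrt{T/k}\,\log T\big).$$

The best action is determined before the rows are drawn, so on average it earns a fraction $k/d$ of its full bonus. The agent sees the rows and may find an action that earns all of its full bonus. This discrepancy costs the factor $\sqrt{d/k}$. Appendix B contains the proofs for this section.

## 4 Learning to Keep the Surplus

SPI hands the gains from the interaction to the agent. To keep them, the principal posts $(U_t-p_t)_+$ for a suitable fee $p_t$. This is the form of the truthful schedules of Bernheim & Whinston (1986).

**Design of the fee.** The largest fee the agent would accept depends on a nonconcave maximum over $\mathcal A_t$, which the principal cannot evaluate. She aims instead at

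$$v_t=h_t(\hat\theta_t+s^\star)-h_t(s^\star).$$

This fee leaves the agent a rent of at most $\beta_t(A_t)$, a quantity that the analysis already controls.

**Estimation of the agent's preferences.** As in ellipsoidal pricing (Cohen et al., 2020), the principal maintains an ellipsoid containing $s^\star$, initially $2\mathsf B$. Its center is $\hat s_t$. To *cut along $g$* is to replace it by the smallest ellipsoid containing its half $\{s:\langle g,s-\hat s_t\rangle\ge0\}$. Occasional random tests supply the cuts. Set

$$\varepsilon=1/T,\qquad N=2d(d+1)\log(4T),\qquad q=\min\{1,\sqrt{N/T}\}.$$

> **Algorithm 2: SPI with fees**
>
> For $t=1,\dots,T$:
> 1. While $\|\hat s_t\|>2$, cut along $-\hat s_t/\|\hat s_t\|$.
> 2. Probe with $\hat s_t$ and with $\hat\theta_t+\hat s_t$, receiving $a_t^0$ and $a_t^1$. Set $\hat v_t=h_t(\hat\theta_t+\hat s_t)-h_t(\hat s_t)$ and $\bar v_t=\varepsilon\lfloor\hat v_t/\varepsilon\rfloor$.
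> 3. Draw $U_t$ as in Algorithm 1. Independently, choose one of the following.
>    - *Regular round* (probability $1-q$). Post $(U_t-p_t)_+$ with $p_t=\bar v_t-3\varepsilon$.
>    - *High test* (probability $q/2$). Post $(\langle\hat\theta_t,\cdot\rangle-p_t)_+$ with $p_t=\bar v_t+2\varepsilon$. If $\kappa_t(A_t)>0$, cut along $A_t-a_t^0$.
>    - *Low test* (probability $q/2$). Post $(\langle\hat\theta_t,\cdot\rangle-p_t)_+$ with $p_t=\bar v_t-\varepsilon$. If $\kappa_t(A_t)=0$, cut along $A_t-a_t^1$.

**Theorem 2.** *Algorithm 2 makes two probes per round, posts incentives from $\mathcal L_k$, and satisfies*

$$\mathfrak R(T)\le5L\sqrt{dT/k}+\sqrt{7LT}+21\sqrt{NT}+9=O\big(d^{3/2}\sqrt{T/k}\,\log T\big).$$

See Appendix C for the proof. For $k=d$ this is the rate of Scheid et al. (2024), obtained without centroid computations or a corruption-robust subroutine. Apart from the probes, the principal only performs linear algebra. The nonconcave maximization is left to the agent.

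## 5 Lower Bounds

Let $\delta=1/(16T(Q+1))$ and $\ell=\log(1/\delta)$.

**Theorem 3.** *There is a universal constant $c>0$ with the following property. Let $\mathcal L$ and $H$ be as in one of these cases.*

- *(a) **Bounded length.** $|\mathcal L|\le2^b$, and $H=b$.*
- *(b) **Fixed instruments.** For some Borel functions $\phi_1,\dots,\phi_P:\mathsf B\to\mathbb R$, every $\kappa\in\mathcal L$ equals $(\sum_jw_j\phi_j)_+$ for some $w\in\mathbb R^P$, and $H=P\log(P/\delta)$.*
- *(c) **Separable incentives.** $d$ is even, every $\kappa\in\mathcal L$ has the form $\kappa(x,y)=(f(x)+g(y))_+$ for some Borel $f,g:\mathbb R^{d/2}\to\mathbb R$, and $H=0$.*

*Then for every policy with language $\mathcal L$ and $Q$ probes per round, some instance with $s^\star=0$ and standard Gaussian noise has*

$$\mathfrak R(T)\ge\mathfrak W(T)\ge c\min\Big\{T,\ d\sqrt T+d^2\sqrt{\frac T{H+d\ell}}\Big\}.$$

*This remains true if the language is drawn at random before the game, independently of the instance.*

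The proof is in Appendix D. In the hard instance, each action set is a fixed thin tube together with one fresh, valuable action. The tube surrounds a subspace on which the reward vanishes, so its points are worth little and teach little. The fresh action is aligned with the principal's estimation error, and to her it looks like isotropic Gaussian noise.

To attract that action, an incentive must pay well on a set of noticeable Gaussian measure. By concentration, such a set comes close to almost every Gaussian point. In case (a), we span the subspace by $d/2$ independent Gaussian points. The tube then meets these sets for all the incentives of a short language at once. The agent collects his payment inside the tube, and the valuable action is never seen.

**Corollary 1.** *Let $b\ge15d\log_2T$ and $\Phi=\min\{T,\ d\sqrt T+d^2\sqrt{T/b}\}$. For $0\le Q\le T$,*

$$c\,\Phi\ \le\ \inf_{|\mathcal L|\le2^b}\ \inf_{\text{policy}}\ \sup_{\text{instance}}\mathfrak W(T)\ \le\ C\,\Phi\log^{3/2}T,$$

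*where $c,C>0$ are universal. The same holds for $\mathfrak R(T)$ when $2\le Q\le T$.*

**Counting instruments.** For $T\ge d^3$, Theorem 3 shows that regret at most $\alpha d\sqrt T$ requires $H+d\ell\ge c^2d^2/\alpha^2$. When $T$ and $Q$ are polynomial in $d$, nearly optimal learning thus needs $\tilde\Omega(d^2)$ instruments. By Theorems 1 and 2, the $(d+1)(d+2)/2$ monomials of degree at most two suffice.

Case (c) shows that the form of the instruments matters as well. Giving every attribute its own nonlinear schedule improves on the $d^{3/2}\sqrt T$ rate of Thompson sampling by logarithmic factors at most.

**Obedient agents and lotteries.** Suppose that the agent instead names a finitely supported lottery $\pi$ on $\mathcal A_t$, from which $A_t$ is drawn. He maximizes his expected reward plus the payment

$$\lceil\|\hat\theta_t\|\rceil+\int\langle\hat\theta_t,a\rangle\,\pi(\mathrm da)+\gamma\log\det\Big(I+T\int aa^\top\pi(\mathrm da)\Big),\qquad\gamma=\sqrt{\frac L{dT}}.\tag{1}$$

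**Proposition 1.** *Contract (1) is specified by $6d\log_2T$ bits. Without probes, it yields $\mathfrak W(T)\le6\sqrt{dLT}=O(d\sqrt{T\log T})$.*

An obedient agent who receives $\hat\theta_t$ can run the same lottery by himself. Thus $\tilde O(d)$ bits suffice to tell the agent what to do. Making him want to do it, through a payment for the action taken, requires $\tilde\Theta(d^2)$ bits.

## 6 Conclusion and Possible Extensions

We have determined, up to a factor $O(\log^{3/2}T)$, the regret that a principal can achieve with incentives of a given length. Learning at the optimal rate raises that length from about $d$ to about $d^2$.

**Adaptivity.** The hard instance has agents whose new options depend on what the principal has yet to learn. Theorem 3 does not cover action sets that are fixed in advance, or that can be inspected after their round.

**Amendments.** We measure the length of a self-contained incentive, which is the relevant notion when each agent appears once. A long-lived agent could instead receive short updates to a standing contract.

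**Between $d$ and $d^2$ instruments.** The language $\mathcal L_k$ is not linear in its parameters. We have therefore matched case (b) only for $P$ of order $d^2$ or more. We do not know whether a smaller set of fixed instruments can attain $\tilde O(d^2\sqrt{T/P})$ throughout the intermediate range.

## A Notation

We write $\|x\|_V^2=x^\top Vx$ and use the following symbols in the proofs.

| Symbol | Meaning |
|---|---|
| $e_t$ | The estimation error $\hat\theta_t-\theta^\star$ |
| $\mathcal G_t$ | The $\sigma$-field generated by $\mathcal A_t$ and the rounds before $t$ |
| $a_t^\star$ | The lexicographically first maximizer of $\langle\theta^\star+s^\star,\cdot\rangle$ on $\mathcal A_t$ |
| $\Delta_t$ | $\langle\theta^\star,a_t^\star\rangle-U_t(a_t^\star)=-\langle e_t,a_t^\star\rangle-\beta_t(a_t^\star)$ |

## B Regret Bounds for Welfare

**Proof of Lemma 1.** Let $\theta'$ be the rounding of $\theta^\star$, and post $1+\langle\theta',\cdot\rangle$. The loss in each round is at most $\langle\theta^\star-\theta',a_t^\star-A_t\rangle\le2/T$.

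For the converse, take $s^\star=0$, $\mathcal A_t=\mathsf B$ and lexicographic tie-breaking. The agent's possible responses form a set $F$ of at most $2^b$ points. Let

$$x=\max_{\|\theta\|=1}\min_{a\in F}\,(1-\langle\theta,a\rangle).$$

Since $\|\theta-a\|^2\le2-2\langle\theta,a\rangle$, the balls of radius $\sqrt{2x}$ around $F$ cover the unit sphere. Projecting onto a hyperplane and comparing volumes gives $2^b(2x)^{(d-1)/2}\ge1$. The maximizing $\theta$ forces a loss of at least $x$ in every round. ∎

**Lemma 2.** *For any adapted sequence of actions in $\mathsf B$ and every $t\le T$,*

$$\sum_{i=1}^T\|A_i\|^2_{V_i^{-1}}\le2L,\qquad\mathbb E\|e_t\|_{V_t}^2\le4L,\qquad\mathbb E\sum_{i=1}^T\langle e_i,A_i\rangle^2\le7L.$$

*In particular, $\mathbb E\sum_i|\langle e_i,A_i\rangle|\le\sqrt{7LT}$.*

**Proof.** Let $\omega_t=\|A_t\|^2_{V_t^{-1}}\in[0,1]$. We have

$$\sum_t\log(1+\omega_t)=\log\det V_{T+1}\le L-1.$$

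The first claim follows from $\omega\le2\log(1+\omega)$ on $[0,1]$.

Next we use the classical least-squares recursion (Lai & Wei, 1982). Put $\bar e_t=\bar\theta_t-\theta^\star$, $Z_t=\|\bar e_t\|_{V_t}^2$ and $y_t=\langle\bar e_t,A_t\rangle$. Since $V_{t+1}\bar e_{t+1}=V_t\bar e_t+\eta_tA_t$, the Sherman–Morrison formula gives

$$Z_{t+1}=Z_t+\frac{2\eta_ty_t+\eta_t^2\omega_t-y_t^2}{1+\omega_t}.$$

Take expectations and sum, using $Z_1\le1$ and $\omega/(1+\omega)\le\log(1+\omega)$. This yields $\mathbb EZ_t\le L$ and $\mathbb E\sum_ty_t^2\le2L$.

Recall that $I\preceq V_t\preceq TI$. If $\|\bar\theta_t\|\le2T$, then $\|e_t-\bar e_t\|\le1/T$, so

$$\|e_t\|^2_{V_t}\le2Z_t+2,\qquad\langle e_t,A_t\rangle^2\le2y_t^2+2/T^2.$$

Otherwise $e_t=-\theta^\star$ and $Z_t\ge T$, so $\|e_t\|_{V_t}^2\le Z_t$ and $\langle e_t,A_t\rangle^2\le Z_t/T$. The remaining claims follow because $L\ge1$. ∎

**Lemma 3.** *In both algorithms,*

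$$\mathbb E\sum_t\big(\mathbb E[\Delta_t\mid\mathcal G_t]\big)_+\le\Gamma L+1,\qquad\sum_t\beta_t(A_t)\le2\Gamma L+1.$$

**Proof.** Let $\bar M_t$ be the matrix before rounding. For $a\in\mathsf B$ we have $\|\bar M_ta\|\le\sqrt\Gamma\le\sqrt T$ and $\|(M_t-\bar M_t)a\|\le dT^{-3}$. Hence $\beta_t(a)$ is within $1/T$ of $\|\bar M_ta\|^2$.

The inequality $\|\bar M_ta\|^2\le\Gamma\|a\|^2_{V_t^{-1}}$ and Lemma 2 give the second claim.

Each row is drawn with probability $k/d$, and $\Gamma k/d=T/\Gamma$. Since $a_t^\star$ is $\mathcal G_t$-measurable,

$$\mathbb E[\Delta_t\mid\mathcal G_t]\le\|e_t\|_{V_t}\|a_t^\star\|_{V_t^{-1}}-\frac T\Gamma\|a_t^\star\|_{V_t^{-1}}^2+\frac1T\le\frac{\Gamma\|e_t\|_{V_t}^2}{4T}+\frac1T.$$

Lemma 2 now gives the first claim. ∎

**Proof of Theorem 1.** The posted function is nonnegative and its coefficients lie on the grid. The action $A_t$ maximizes $U_t+\langle s^\star,\cdot\rangle$. Comparing it with $a_t^\star$ gives

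$$\langle\theta^\star+s^\star,a_t^\star-A_t\rangle\le\Delta_t+\langle e_t,A_t\rangle+\beta_t(A_t).$$

Sum over $t$ and apply Lemmas 2 and 3. ∎

**Proof of Proposition 1.** The contract is determined by $\hat\theta_t$, which takes at most $T^{6d}$ values. The agent's objective is continuous in the first two moments of $\pi$. These range over a compact set by Carathéodory's theorem, so a best lottery $\pi$ exists.

Let $\bar a$ be its mean and $G=I+T\int aa^\top\pi(\mathrm da)$. The derivative of the objective toward the point mass at $a_t^\star$ is nonpositive, so

$$\langle\hat\theta_t+s^\star,a_t^\star-\bar a\rangle+\gamma T\|a_t^\star\|^2_{G^{-1}}\le\gamma\operatorname{tr}(I-G^{-1})\le\gamma d.$$

Also $-\langle e_t,a_t^\star\rangle\le\gamma T\|a_t^\star\|_{G^{-1}}^2+\|e_t\|_G^2/(4\gamma T)$. Therefore

$$\langle\theta^\star+s^\star,a_t^\star-\bar a\rangle\le\gamma d+\frac1{4\gamma}\Big(\frac{\|e_t\|^2}T+\int\langle e_t,a\rangle^2\pi(\mathrm da)\Big)+\langle e_t,\bar a\rangle.$$

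Since $A_t$ is drawn from $\pi$, Lemma 2 gives

$$\mathfrak W(T)\le\gamma dT+\frac{11L}{4\gamma}+\sqrt{7LT}\le6\sqrt{dLT}.\qquad∎$$

## C Regret Bound for the Principal's Utility

Call round $t$ *accurate* if $|v_t-\hat v_t|\le2\varepsilon$. This event belongs to $\mathcal G_t$.

**Lemma 4.** *Algorithm 2 makes at most $N$ cuts. The expected number of inaccurate rounds is at most $2N/q$.*

**Proof.** We first check that every cut direction $g$ satisfies

$$\|g\|\le2,\qquad\langle g,s^\star-\hat s_t\rangle\ge\varepsilon.\tag{2}$$

The norm bound is immediate. In step 1, the inner product is at least $\|\hat s_t\|-1>1$.

In a high test with $\kappa_t(A_t)>0$, the agent weakly prefers $A_t$ to $a_t^0$. Thus

$$\langle\hat\theta_t+s^\star,A_t\rangle-\langle s^\star,a_t^0\rangle\ge p_t\ge\hat v_t+\varepsilon\ge\langle\hat\theta_t+\hat s_t,A_t\rangle-\langle\hat s_t,a_t^0\rangle+\varepsilon.$$

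In a low test with $\kappa_t(A_t)=0$, he weakly prefers $A_t$ to $a_t^1$. Thus

$$\langle\hat\theta_t+s^\star,a_t^1\rangle-\langle s^\star,A_t\rangle\le p_t\le\hat v_t-\varepsilon\le\langle\hat\theta_t+\hat s_t,a_t^1\rangle-\langle\hat s_t,A_t\rangle-\varepsilon.$$

Both displays rearrange to (2).

By (2), the ball of radius $\varepsilon/2$ around $s^\star$ stays inside the ellipsoid. A central cut multiplies the volume by at most $e^{-1/(2(d+1))}$ (Grötschel et al., 1988, Chapter 3). The initial volume is $(4T)^d$ times that of the ball, so there are at most $N$ cuts.

In a test, the agent takes a paid action if $v_t>p_t$ and an unpaid one if $v_t<p_t$. So a high test produces a cut when $v_t>\hat v_t+2\varepsilon$, and a low test does so when $v_t<\hat v_t-2\varepsilon$. Each inaccurate round therefore produces a cut with conditional probability at least $q/2$. ∎

**Proof of Theorem 2.** Since $|\hat v_t|\le\|\hat\theta_t\|\le2T$, the fees lie on the grid. Let

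$$\mathrm{reg}_t=\mu_t^\star-\langle\theta^\star,A_t\rangle+\kappa_t(A_t).$$

In any round, $\|\hat s_t\|\le2$ gives $\hat v_t\ge\langle\hat\theta_t,A_t\rangle-4$. As $p_t\ge\hat v_t-4\varepsilon$, we get $\kappa_t(A_t)\le\beta_t(A_t)+5$. Since $\mu_t^\star\le1$,

$$\mathrm{reg}_t\le7+\beta_t(A_t).\tag{3}$$

Now take an accurate regular round. Then $0<v_t-p_t\le6\varepsilon$, so the agent can earn strictly more than $h_t(s^\star)$. Hence $\kappa_t(A_t)>0$, and $A_t$ maximizes $U_t+\langle s^\star,\cdot\rangle$. It follows that

$$\begin{aligned}\mu_t^\star&=\Delta_t+U_t(a_t^\star)+\langle s^\star,a_t^\star\rangle-h_t(s^\star)\\&\le\Delta_t+U_t(A_t)+\langle s^\star,A_t\rangle-h_t(s^\star)\le\Delta_t+\beta_t(A_t)+v_t.\end{aligned}$$

Since $\kappa_t(A_t)=U_t(A_t)-p_t$,

$$\mathrm{reg}_t\le\Delta_t+\langle e_t,A_t\rangle+2\beta_t(A_t)+6\varepsilon.\tag{4}$$

By Lemma 4, the expected number of other rounds is at most $\min\{T,\ qT+2N/q\}\le3\sqrt{NT}$.

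Accuracy is $\mathcal G_t$-measurable, and the type of the round is drawn independently of $(\mathcal G_t,M_t)$. So Lemma 3 bounds the expected sum of $\Delta_t$ over accurate regular rounds by $\Gamma L+1$. Combining (3) and (4),

$$\mathfrak R(T)\le(\Gamma L+1)+\sqrt{7LT}+2(2\Gamma L+1)+6+21\sqrt{NT}.\qquad∎$$

## D Lower Bounds

Let $n=\lceil d/2\rceil$ and $\nu=\mathcal N(0,I_d/(4d))$. For a subspace $E$ of dimension $n$ with orthogonal projector $\Pi$, define the tube

$$D=\{a\in\mathsf B:\|\Pi a\|\le r\}.$$

We say that $E$ *screens $\mathcal L$ at width $r$* if

$$\nu\big\{a\in\mathsf B:\kappa(a)>\max\nolimits_D\kappa\big\}\le\delta\qquad\text{for every }\kappa\in\mathcal L.$$

### D.1 From screening to regret

**Lemma 5.** *Let $\ell/d\le r^2\le1/6400$. Let $E$ be a random subspace that screens $\mathcal L$ at width $r$ outside an event of probability at most $1/16$. Then every policy has an instance with $s^\star=0$, standard Gaussian noise, and*

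$$\mathfrak W(T)\ge\tfrac1{128}\min\{T,\ d\sqrt T/r\}.$$

**Proof.** We construct a prior on instances that depends only on $d$, $T$, $r$ and the law of $E$. By averaging over the principal's random seed, it suffices to treat deterministic policies.

*The instances.* Let

$$\tau=\min\Big\{\frac1{2\sqrt n},\ \frac1r\sqrt{\frac nT}\Big\}.$$

Draw $E$, and then $\theta^\star\sim\mathcal N(0,\tau^2\Pi)$. In round $t$, the environment computes

$$\Sigma_t=\tau^2\,\Pi\Big(I+\tau^2\sum_{i<t}\Pi A_iA_i^\top\Pi\Big)^{-1}\Pi,\qquad m_t=\Sigma_t\sum_{i<t}A_iX_i.$$

Note that $\Sigma_t\preceq\tau^2I$. With a fresh $\zeta_t\sim\mathcal N(0,I_d)$, it sets

$$\xi_t=\frac{\theta^\star-m_t}\tau+\Big(I-\frac{\Sigma_t}{\tau^2}\Big)^{1/2}\zeta_t,\qquad u_t=\frac{\xi_t}{2\sqrt d},\qquad\mathcal A_t=D\cup(\{u_t\}\cap\mathsf B).$$

The agent and the probes return the lexicographically first maximizer in $D$ whenever $D$ contains a maximizer.

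*A reference game.* Run the same policy with the same $E$, $\theta^\star$ and noise, but with action set $D$ in every round. Define $\xi_t$ and $u_t$ by the same formulas. They have no effect on this game. All the probabilities below refer to it.

Let $\mathcal F_t$ be generated by the variables defining $E$ and by $X_1,\dots,X_{t-1}$. The probes of round $t$, the incentive $\kappa_t$ and the action $A_t$ are $\mathcal F_t$-measurable. By Gaussian conjugacy, $\theta^\star$ has law $\mathcal N(m_t,\Sigma_t)$ given $\mathcal F_t$. Hence, given $\mathcal F_t$, the vector $\xi_t$ is standard Gaussian and $u_t$ has law $\nu$.

Call round $t$ *exposed* if $u_t\in\mathsf B$ and $u_t$ strictly beats every point of $D$, either for $\kappa_t$ or for one of the probes. By induction, the real and reference games coincide until the first exposed round.

Since $D\supseteq r\mathsf B$, a given probe causes exposure with conditional probability at most $e^{-2dr^2}\le\delta$. If $E$ screens $\mathcal L$, the incentive also does so with conditional probability at most $\delta$. Therefore

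$$\mathbb P(\text{some round is exposed})\le\tfrac1{16}+T(Q+1)\delta=\tfrac18.\tag{5}$$

*The hidden action is valuable.* On $E$, the inverse of $\Sigma_t$ has trace at most $n/\tau^2+Tr^2\le2n/\tau^2$. By Cauchy–Schwarz, $\operatorname{tr}\Sigma_t\ge n\tau^2/2$.

Condition on $\mathcal F_t$ and work in an eigenbasis of $\Sigma_t$, with eigenvalues $\sigma_i^2\le\tau^2$. The pairs $((\theta^\star-m_t)_i,(\xi_t)_i)$ are independent centered Gaussian vectors, with variances $\sigma_i^2$ and $1$ and covariance $\sigma_i^2/\tau$. It follows that

$$\mathbb E[\langle\theta^\star,\xi_t\rangle\mid\mathcal F_t]=\frac{\operatorname{tr}\Sigma_t}\tau\ge\frac{n\tau}2,$$

$$\operatorname{Var}(\langle\theta^\star,\xi_t\rangle\mid\mathcal F_t)=\|m_t\|^2+\sum_i\Big(\sigma_i^2+\frac{\sigma_i^4}{\tau^2}\Big)\le2\,\mathbb E[\|\theta^\star\|^2\mid\mathcal F_t].$$

We have $\mathbb E\|\theta^\star\|^2=n\tau^2$, and $d\ge6400\ell$ gives $n\ge512$. Chebyshev's inequality yields

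$$\mathbb P\big(\langle\theta^\star,\xi_t\rangle<n\tau/4\big)\le32/n\le1/16.\tag{6}$$

*Conclusion.* By Markov's inequality, the events $\|\theta^\star\|>2\tau\sqrt n$ and $\|u_t\|>1$ each have probability at most $1/4$. So, with probability at least $1/4$, neither of them occurs and neither of the events in (5) and (6) occurs.

In that case $\|\theta^\star\|\le1$, the two games coincide, $u_t\in\mathcal A_t$ and $A_t\in D$. As $\theta^\star\in E$, the welfare loss in round $t$ is at least

$$\langle\theta^\star,u_t\rangle-r\|\theta^\star\|\ge\tau\sqrt n\Big(\frac1{8\sqrt2}-\frac1{40}\Big)\ge\frac{\tau\sqrt n}{16}.$$

Welfare losses are nonnegative. The expected total loss on the event $\|\theta^\star\|\le1$ is therefore at least

$$\frac{T\tau\sqrt n}{64}\ge\frac1{128}\min\Big\{T,\frac{d\sqrt T}r\Big\}.$$

Some pair $(E,\theta^\star)$ with $\|\theta^\star\|\le1$ has at least this regret. ∎

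### D.2 Constructing screening subspaces

We use Gaussian concentration in the following form (Ball, 1997, Theorem 8.1). If $Z$ is standard Gaussian and $S$ is a Borel set, then $\mathbb E\exp(\operatorname{dist}(Z,S)^2/4)\le1/\mathbb P(Z\in S)$. Consequently, in any dimension, the centered Gaussian measure $\nu'$ with covariance $I/(4d)$ satisfies

$$\nu'\{z:\operatorname{dist}(z,S)\ge r\}\le e^{-dr^2}/\nu'(S).\tag{7}$$

Call a set *heavy* if it equals $\{a\in\mathsf B:\kappa(a)>z\}$ for some $\kappa\in\mathcal L$ and $z\ge0$, and has $\nu$-measure greater than $\delta$.

**Lemma 6.** *In cases (a) and (b), there is a family $\mathcal S$ of at most $e^{C_0H}$ Borel subsets of $\mathsf B$, each of $\nu$-measure at least $\delta/2$, such that every heavy set contains a member of $\mathcal S$. The constant $C_0$ is universal.*

**Proof.** *Case (a).* The heavy sets of a single $\kappa$ are nested. If there are any, their intersection is that of a decreasing sequence of them, so it has measure at least $\delta$. Take one such intersection for each $\kappa$.

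*Case (b).* This is a version of the halfspace containers of Braverman et al. (2021), and we include a proof. Put $P'=P+1$, $\psi=(\phi_1,\dots,\phi_P,1)$ and

$$S_w=\{a\in\mathsf B:\langle w,\psi(a)\rangle\ge0\},\qquad w\in\mathbb R^{P'}.$$

By continuity of measure, each heavy set contains some $S_w$ with $\nu(S_w)>\delta$.

The sets $S_w$ have VC dimension at most $P'$, and hence at most $(m+1)^{P'}$ traces on $m$ points. The class $\mathcal C$ of intersections of at most $P'$ of them has at most $(m+1)^{P'^2}$ traces. By the Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5), the empirical measure of $m$ samples from $\nu$ errs by more than $\delta/4$ somewhere on $\mathcal C$ with probability at most $8(m+1)^{P'^2}e^{-m\delta^2/512}$. So we can fix a sample $z_1,\dots,z_m$, with $m=O((P'/\delta)^3)$, whose error on $\mathcal C$ is at most $\delta/4$.

Given $w$, choose a closed orthant containing it. Let $K$ be the cone of vectors $w'$ in that orthant such that $\langle w',\psi(z_i)\rangle\ge0$ for all $z_i\in S_w$. There are at most $2^{P'}(m+1)^{P'}$ such cones. Each contains no line and is defined by at most $m+P'$ inequalities.

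We claim that a face $F$ of $K$ of dimension $j$ is a union of at most $(m+P')^j$ cones with at most $j$ generators each. This is clear for $j=0$. Otherwise, fix a nonzero $x\in F$. Since $K$ contains no line, some defining inequality is strict at $x$. Given $y\in F$, subtract the largest nonnegative multiple of $x$ that leaves it in $K$. The result lies in $F$, and one of the inequalities that were strict at $x$ is now tight. It thus lies in one of at most $m+P'$ faces of smaller dimension. Adding $x$ as a generator to their pieces proves the claim by induction.

Fix such a decomposition of every $K$. The vector $w$ lies in a piece with generators $w_1,\dots,w_j\in K$. Set $S=\mathsf B\cap\bigcap_iS_{w_i}$, which belongs to $\mathcal C$. Then $S\subseteq S_w$, and $S$ contains every sample point of $S_w$. Hence $\nu(S)\ge\nu(S_w)-\delta/2$.

Let $\mathcal S$ consist of those sets $S$ that have measure at least $\delta/2$. Their number is at most $[2(m+1)(m+P')]^{P'}\le e^{C_0P\log(P/\delta)}$. ∎

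**Lemma 7.** *Let $r^2=4\ell/d+3C_0H/d^2$, and suppose $r\le1/80$. In each case of Theorem 3, there is a random subspace, whose law does not depend on $\mathcal L$, that screens $\mathcal L$ at width $r$ outside an event of probability at most $1/16$.*

**Proof.** *Cases (a) and (b).* Draw $g_1,\dots,g_{d-n}$ independently from $\nu$, and let $E$ be the orthogonal complement of their span. If $\operatorname{dist}(g_i,S)<r$ for some $S\subseteq\mathsf B$, then $S$ meets $D$, because $\Pi g_i=0$.

By (7), independence and a union bound, the probability that some $S\in\mathcal S$ is at distance at least $r$ from every $g_i$ is at most

$$e^{C_0H}\Big(\frac{2e^{-dr^2}}\delta\Big)^{d-n}\le e^{C_0H-(d-n)(2\ell+3C_0H/d)}\le e^{-2\ell}\le\frac1{16}.$$

Here we used $d-n\ge\max\{1,d/3\}$. Outside this event, $D$ meets every heavy set. The set $\{\kappa>\max_D\kappa\}$ is disjoint from $D$, so it is not heavy.

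*Case (c).* Take $E=\{(x,-x):x\in\mathbb R^n\}$, so that $\|\Pi(x,y)\|=\|x-y\|/\sqrt2$. Let $\nu_0=\mathcal N(0,I_n/(4d))$, and let $\mathsf B_0\subset\mathbb R^n$ be the centered ball of radius $1/\sqrt2$. Since $d\ge6400\ell$,

$$\nu_0(\mathsf B_0^c)=\mathbb P(\chi_n^2>4n)\le2^{n/2}e^{-n}\le\delta/4.$$

Fix $\kappa=(f+g)_+$. Choose a quantile $z_f$ such that

$$\nu_0\{x\in\mathsf B_0:f(x)>z_f\}\le\delta/4\le\nu_0\{x\in\mathsf B_0:f(x)\ge z_f\},$$

and choose $z_g$ likewise.

Since $e^{-dr^2}=\delta^4<(\delta/4)^2$, inequality (7) shows that $\mathsf B_0\cap\{f\ge z_f\}$ and $\mathsf B_0\cap\{g\ge z_g\}$ contain points $x$ and $y$ with $\|x-y\|<r$. Then $(x,y)\in D$, so $\max_D\kappa\ge(z_f+z_g)_+$.

A point with a larger payment has one of its halves outside $\mathsf B_0$, or else has $f>z_f$ or $g>z_g$. These four possibilities have total measure at most $\delta$. ∎

### D.3 Proofs of Theorem 3 and Corollary 1

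**Proof of Theorem 3.** Take $r$ as in Lemma 7, so that

$$d\sqrt T/r=d^2\sqrt{T/(4d\ell+3C_0H)}.$$

If $r\le1/80$, this quantity exceeds $d\sqrt T$, and Lemmas 5 and 7 give the result. The prior does not depend on $\mathcal L$, and the proof of Lemma 5 fixes the principal's seed. The language may therefore depend on that seed.

If $r>1/80$, it suffices to prove a bound of order $d\sqrt T$. Take $\mathcal A_t=\mathsf B$, $s^\star=0$ and lexicographic tie-breaking. The principal and the agent together form a linear bandit algorithm whose regret is $\mathfrak W(T)$. For $d\le2T$ and standard Gaussian noise, every such algorithm has regret at least $d\sqrt T/(16\sqrt3)$ for some parameter with $\|\theta^\star\|^2=d^2/(48T)$ (Lattimore & Szepesvári, 2020, Theorem 24.2). This parameter lies in $\mathsf B$ because $T\ge d^2$. ∎

**Proof of Corollary 1.** For $Q\le T$ we have $d\ell=O(b)$, so Theorem 3(a) gives the lower bound.

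For the upper bound, posting zero guarantees $\mathfrak W(T)\le\mathfrak R(T)\le2T$. Alternatively, take

$$k=\min\Big\{d,\ \Big\lfloor\frac b{15d\log_2T}\Big\rfloor\Big\}.$$

Then $\mathcal L_k$ has length $b$, and $1/k\le1/d+30d\log_2T/b$. Theorems 1 and 2 give regret

$$O\big(d\sqrt T\log T+d^2\sqrt{T/b}\,\log^{3/2}T\big).\qquad∎$$
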